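# Optimal Bounds from a Finite Number of Fermionic Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a random Hermitian $N\times N$ matrix has the same fermionic generating function with $n=2k+1$ replicas as the Gaussian unitary ensemble (GUE), or as another orthogonal polynomial ensemble of the unitary class. We solve two extremal problems for such matrices, for all $N$ and $k\ge1$. The supremum of the probability of having levels at prescribed energies is a ratio of two correlation functions, for sizes $N$ and $N+k$. At energies above the zeros of the orthogonal polynomial of degree $N+k$, and among ensembles with a non-negative determinant, we find the exact range of the generating function at replica numbers between $0$ and $n$, and the best upper bound on its replica limit. Large $N$ limits are computed for the GUE.

## I. Introduction

The fermionic replica method obtains spectral information from the averages

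$$\overline{Z^{(n)}(\hat E)}=\overline{Z(E_1)\cdots Z(E_n)},\qquad Z(E)=\det(E-H),$$

which are computed for integer $n$ and continued to $n=0$. After the critique of Verbaarschot and Zirnbauer [1], it was thought unable to give level correlations. Kamenev and Mézard [2] recovered the oscillatory correlations of the GUE by including saddle points that break replica symmetry. Zirnbauer [3] objected that their continuation needs input which the integer values do not supply. Kanzieper [4] later proposed a continuation based on Painlevé equations.

This debate concerns how to continue in $n$. We ask what is already fixed by the generating function at one integer $n$, with no continuation. In Ref. [2] the replicas receive different energies only to regularize the Itzykson–Zuber integral. We treat the whole function of $E_1,\dots,E_n$ as data, with $n=2k+1$, and consider every Hermitian ensemble that reproduces it. How singular can its level correlations be? How far can its continuation in $n$ move?

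The first question has a complete answer. The supremum of the probability that distinct energies $y_1,\dots,y_L$ are all levels is

$$\frac{\det[K_N(y_i,y_j)]}{\det[K_{N+k}(y_i,y_j)]},$$

where $K_m$ is the Christoffel–Darboux kernel. The formula extends to degenerate levels. For the GUE with $k=o(N)$, it shows that the largest $\delta$-peak allowed in the density of states (DOS) at a bulk energy $E$ contains asymptotically $\sqrt{\pi(4-E^2)N/(8k)}$ levels.

We answer the second question for ensembles with $Z(E)\ge0$, when $E$ lies above the zeros of the orthogonal polynomial of degree $N+k$. For $0<s<n$, the values of $\overline{Z(E)^s}$ fill an interval whose ends are explicit determinants. For the GUE data at $E=z+1/z>2$, with $0<z<1$ and $k$ fixed, the best bound on the replica limit is

$$\overline{\ln Z}\le\ln\overline Z-\sum_{j=1}^k\frac{z^{2j}}{2j}+o(1)\qquad(N\to\infty).$$

Each further pair of replicas supplies exactly one term of the replica symmetric answer $\frac12\ln(1-z^2)$.

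For $N=1$ these are the classical problems of Chebyshev, Markov and Stieltjes [5]. For $N>1$ they are moment problems in $N$ variables, the coefficients of $Z$. Sharp multivariate bounds are known from two moments [6], but with four or more the general problem is NP-hard [7]. The Christoffel function always bounds the mass of a point [8], but that bound need not be sharp.

The closest earlier work is the Gaussian cubature of Berens, Schmid and Xu [9], which van Diejen and Emsiz applied to random matrix ensembles and extended to other quadratures [10]. The two comparison ensembles of Section III are theirs. Tao's alternative circular ensemble [11] and the band-limited mimicry of Lagarias and Rodgers [12] are related examples. These works construct particular laws with given moments. The new point here is the optimum over all such laws, which to our knowledge had not been determined for $N>1$.

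Section II fixes the notation and treats prescribed levels. Section III treats non-integer replica numbers. Sections IV and V discuss the method and what remains open. The large $N$ calculations are in two appendices.

## II. Density of States and Level Correlations

For a positive measure $\mu$ on the line and a symmetric function $f$ of $m$ variables, write

$$\langle f\rangle_{m,\mu}=\frac1{m!}\int f\,\Delta_m^2\prod_{i=1}^m\mu(dx_i),\qquad D_m(\mu)=\langle1\rangle_{m,\mu},\qquad D_0=1,$$

where $\Delta_m$ is the Vandermonde determinant. The *ensemble with weight* $\mu$ has levels distributed according to $\langle\cdot\rangle_{N,\mu}/D_N(\mu)$. Our reference ensemble has a weight $w$, which may be any probability measure with finite moments and infinite support. The GUE corresponds to $w\propto e^{-Nx^2/2}dx$, with band $[-2,2]$.

We use three standard facts [5,13].

1. Andréief's identity: $\frac1{m!}\int\det[q_a(x_i)]^2\prod_i\mu(dx_i)$ is the Gram determinant of $q_0,\dots,q_{m-1}$ in $L^2(\mu)$.

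2. Let $K_m(x,y;\mu)$ be the reproducing kernel of the polynomials of degree less than $m$ in $L^2(\mu)$, and let $Q_L(x)=\prod_{i\le L}(x-y_i)$. Then
$$\det[K_m(y_i,y_j;\mu)]_{i,j\le L}=\Delta_L(y)^2\,\frac{D_{m-L}(Q_L^2\mu)}{D_m(\mu)}.\tag{1}$$

3. Gauss quadrature: if a linear functional is positive on the squares of non-zero polynomials of degree less than $m$, it agrees through degree $2m-1$ with a positive measure having $m$ atoms.

Throughout,

$$n=2k+1,\qquad k\ge1,\qquad M=N+k.$$

An ensemble of Hermitian $N\times N$ matrices is *admissible* if $\overline{Z^{(n)}(\hat E)}$ exists and equals its reference value for all $E_1,\dots,E_n$. The bar denotes the average in the ensemble under consideration.

Let $\mathcal S_d$ be the space of real symmetric polynomials in the levels $x_1,\dots,x_N$ of degree at most $d$ in each level. The coefficients of $Z^{(n)}$ are the products of at most $n$ elementary symmetric polynomials, and these span $\mathcal S_n$. So an ensemble is admissible exactly when it agrees with the reference ensemble on $\mathcal S_n$. Also, a weight that shares the moments of $w$ through degree $2N-2+d$ gives the reference averages on $\mathcal S_d$.

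An admissible ensemble may be given Haar distributed eigenvectors. The Haar average of $\exp\sum_{j\le n}\bar\psi^jH\psi^j$, with anticommuting $\psi^j$, has coefficients in $\mathcal S_n$. The ensemble then has the same replicated fermionic action as the reference, and hence the same $\sigma$-model.

Let $y_1,\dots,y_N$ be real energies, with repetitions allowed. Let $A_L$ be the event that $y_1,\dots,y_L$ are levels, counted with multiplicity. Equivalently, $Q_L$ divides $Z$. Put $w_L=Q_L^2w$ and

$$r_L=\frac{D_{N-L}(w_L)}{D_N(w)}\,\frac{D_M(w)}{D_{M-L}(w_L)}.\tag{2}$$

For distinct energies, Eq. (1) turns $r_L$ into the ratio of correlation functions quoted in the Introduction.

**Theorem 1.** *Every admissible ensemble satisfies $P(A_L)\le r_L$ for $1\le L\le N$. For each $0<\epsilon<1$ there is an admissible ensemble with $P(A_L)\ge(1-\epsilon)^Lr_L$ for all $L$ at once.*

*Proof.* (i) For the upper bound we construct $F\in\mathcal S_k$ with $F=1$ on $A_L$ and $\overline{F^2}=r_L$.

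Let $U_m$ be the space of multiples of $Q_L$ of degree less than $m$. For $a<L$, let $q_a$ be $x^a$ minus its orthogonal projection on $U_M$ in $L^2(w)$. For $L\le a<M$, let $q_a=x^{a-L}Q_L$. Define

$$F=\frac{\det[q_a(x_i)]_{0\le a<N,\ 1\le i\le N}}{\Delta_N}.$$

Every $q_a$ has degree less than $M$, so $F\in\mathcal S_k$.

Divide each $q_a$ by $Z(x)=\prod_i(x-x_i)$. Then $F$ is the determinant of the coefficients of the remainders. This is clear for distinct levels and holds in general by continuity. On $A_L$, the remainder of an element of $U_M$ lies in $U_N$, which is spanned by $q_L,\dots,q_{N-1}$. The subtracted projections therefore do not affect the determinant. Without them the matrix is unitriangular, so $F=1$ on $A_L$.

Let $\Gamma$ be the Gram determinant of $q_0,\dots,q_{L-1}$. These polynomials are orthogonal to all the other $q_a$. Andréief's identity gives

$$\langle F^2\rangle_{N,w}=\Gamma\,D_{N-L}(w_L).$$

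The full family $q_0,\dots,q_{M-1}$ is related to the monomials by a transformation of determinant one, so $D_M(w)=\Gamma\,D_{M-L}(w_L)$. Since $F^2\in\mathcal S_{2k}$, every admissible ensemble has $P(A_L)\le\overline{F^2}=r_L$.

(ii) For the lower bound we pin the levels one at a time. For $0\le i<N$, put $m=N-i$, $y=y_{i+1}$ and

$$c_i=\frac{1-\epsilon}{K_{m+k}(y,y;w_i)}=(1-\epsilon)\frac{D_{M-i}(w_i)}{D_{M-i-1}(w_{i+1})}.\tag{3}$$

A polynomial $q$ of degree less than $m+k$ satisfies $q(y)^2\le K_{m+k}(y,y;w_i)\int q^2dw_i$. Hence $w_i-c_i\delta_y$ is positive on $q^2$ for $q\ne0$. Gauss quadrature gives a positive measure $\mu_i$ such that $\mu_i+c_i\delta_y$ has the moments of $w_i$ through degree $2(m+k)-1$.

Let $f$ be a symmetric polynomial in $m$ variables, of degree at most $n$ in each. Then $f\Delta_m^2$ has degree at most $2(m+k)-1$ in each variable, so we may replace $w_i$ by $\mu_i+c_i\delta_y$ and expand. Terms with two factors $\delta_y$ vanish because of $\Delta_m^2$. In the terms with one such factor, the other variables have weight $(x-y)^2\mu_i=(x-y)^2(\mu_i+c_i\delta_y)$, which can be replaced by $(x-y)^2w_i=w_{i+1}$. Thus

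$$\langle f\rangle_{m,w_i}=\langle f\rangle_{m,\mu_i}+c_i\,\langle f(y,\cdot)\rangle_{m-1,w_{i+1}}.\tag{4}$$

Apply Eq. (4) repeatedly to its last term, for $i=0,\dots,N-1$. This represents $\langle\cdot\rangle_{N,w}$ on $\mathcal S_n$ by a positive measure. After division by $D_N(w)$, it is an admissible ensemble. The term remaining after $L$ steps is carried by $A_L$ and has probability

$$c_0\cdots c_{L-1}\,\frac{D_{N-L}(w_L)}{D_N(w)}=(1-\epsilon)^Lr_L,$$

by Eq. (3). ∎

Step (i) used only $\mathcal S_{2k}$, so the answer is the same for $2k$ replicas. The case $L=N$ says that the multivariate Christoffel bound is sharp at every real spectrum.

As an example, take the GUE with $k/N\to\kappa$, and two energies within $O(1/N)$ of the band center with $N(y_1-y_2)=\omega\ne0$. Put $\alpha=\sqrt{1+\kappa}$. The sine kernel limit [13], applied to sizes $N$ and $M$, gives

$$r_1\to\frac1\alpha,\qquad r_2\to\frac{\omega^2-\sin^2\omega}{\alpha^2\omega^2-\sin^2\alpha\omega}.$$

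Dyson's two-level function thus also measures the ambiguity left by the replicas.

Now take all $y_i$ equal to $E$. The mean multiplicity of the level $E$ is $\sum_LP(A_L)$. Since the bounds are approached simultaneously, its supremum is

$$W(E)=\sum_{L=1}^Nr_L.$$

This is the largest weight, counted in levels, allowed for a $\delta$-peak of the DOS at $E$.

**Theorem 2.** *Take the GUE as reference, with all $y_i=E$ and $|E|<2$ fixed. Let $N\to\infty$ with $1\le k=o(N)$. If $L\sqrt{k/N}\to\xi\in(0,\infty)$, then*

$$r_L\to\exp\Big(-\frac{2\xi^2}{4-E^2}\Big).\tag{5}$$

*Moreover $W(E)\sim\sqrt{\pi(4-E^2)N/(8k)}$. At $E=0$ one has exactly, for all $N$, $k$ and $0\le L<N$,*

$$\frac{r_{L+1}}{r_L}=\prod_{\substack{N\le j<N+k\\ j-L\ \mathrm{even}}}\frac{j-L}{j+L+1}.\tag{6}$$

The proof is in Appendix A. The extremal multiplicity has a Rayleigh distribution on the scale $\sqrt{N/k}$. For fixed $n$, the first $n$ moments of the DOS alone would allow a peak containing a finite fraction of all levels. The full generating function reduces this to order $\sqrt N$.

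## III. Non-Integer Replica Numbers

Let $\pi_m$ be the monic orthogonal polynomials of $w$, and let $J$ be its $M\times M$ Jacobi matrix, so that $\det(x-J)=\pi_M(x)$. Write $[B]_N$ for the upper left $N\times N$ block of a matrix $B$. If a weight is the spectral measure of a Jacobi matrix $J'$ at the first basis vector, Andréief's identity gives, in the ensemble with that weight,

$$\overline{\textstyle\prod_i\phi(x_i)}=\det[\phi(J')]_N.\tag{7}$$

Fix $E$ above the largest eigenvalue of $J$. For the GUE, $J$ has zero diagonal and off-diagonal entries $\sqrt{j/N}$, so $E\ge2\sqrt{1+k/N}$ suffices. Let $J_E$ be obtained by adding

$$\tau=\pi_M(E)/\pi_{M-1}(E)>0$$

to the last diagonal entry of $J$. Then $E-J_E$ is positive semidefinite and singular.

The spectral measures of $J$ and $J_E$ are the Gauss and Radau quadratures of $w$, exact through degrees $2M-1$ and $2M-2$. We call the ensembles with these weights the *Gauss* and *Radau ensembles* [9,10], and denote their averages by $\langle\cdot\rangle_G$ and $\langle\cdot\rangle_R$. The first is admissible. The second agrees with the reference on $\mathcal S_{2k}$. By Eq. (7), their values of $\overline{Z(E)^s}$ are

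$$G(s)=\det[(E-J)^s]_N,\qquad R(s)=\det[(E-J_E)^s]_N.$$

**Theorem 3.** *Let $E$ exceed the largest zero of $\pi_M$, and consider the admissible ensembles with $Z(E)\ge0$ almost surely.*

*(a) For $0<s<n$, the closure of the set of values of $\overline{Z(E)^s}$ is the interval with ends $G(s)$ and $R(s)$. The end $G(s)$ is the upper one if $\lfloor s\rfloor$ is even, and the lower one if $\lfloor s\rfloor$ is odd.*

*(b) The maximum of $\overline{\ln Z(E)}$ is $\mathrm{Tr}\,[\ln(E-J)]_N$. The minimum of the bosonic function $\overline{1/Z(E)}$ is $G(-1)$.*

*(c) Impose the same two conditions at each of $E_1,\dots,E_r$. If $s_j>0$ and $\sum_js_j\le1$, then*

$$\max\ \overline{\textstyle\prod_jZ(E_j)^{s_j}}=\det\Big[\prod_j(E_j-J)^{s_j}\Big]_N.$$

The reference ensemble belongs to this class when $w$ is supported below $E$. The GUE itself violates the sign condition, with a probability that is exponentially small in $N$ for fixed $E>2$. In that case the theorem concerns the ensembles that have the GUE data and a non-negative determinant.

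*Proof.* We first note an interpolation property. Let $Y$ be a set of $N+d$ points. Every function on the $N$-element subsets of $Y$ is the restriction of an element of $\mathcal S_d$. Indeed, if $V\subset Y$ has $d$ elements, then $\prod_{v\in V}Z(v)$ vanishes on every such subset except $Y\setminus V$.

(i) *Bounds on the Stieltjes transform.* Put $X=Z(E)\in\mathcal S_1$. For $X\ge0$, $t>0$ and real $F$,

$$\frac1{X+t}\ge2F-(X+t)F^2,\tag{8}$$

with equality where $F=1/(X+t)$.

Choose $F\in\mathcal S_k$ equal to $1/(X+t)$ on the support of the Gauss ensemble. The right side of Eq. (8) lies in $\mathcal S_n$. Its average in any admissible ensemble is therefore $\langle1/(X+t)\rangle_G$.

Next multiply Eq. (8) by $X$. Choose $F\in\mathcal S_{k-1}$ equal to $1/(X+t)$ on the $N$-element subsets of the $M-1$ Radau nodes other than $E$. The right side now lies in $\mathcal S_{2k}$. Equality holds on the whole support of the Radau ensemble, because $X=0$ on the remaining subsets. Hence $\overline{X/(X+t)}\ge\langle X/(X+t)\rangle_R$. The two bounds combine to

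$$\Big\langle\frac1{X+t}\Big\rangle_G\le\overline{\Big(\frac1{X+t}\Big)}\le\Big\langle\frac1{X+t}\Big\rangle_R.\tag{9}$$

(ii) *Bounds on powers.* For integer $s<n$, all three ensembles give the same value. Otherwise let $j=\lfloor s\rfloor\le2k$ and use

$$X^s=\frac{|\sin\pi s|}{\pi}\int_0^\infty\frac{X^{j+1}}{X+t}\,t^{s-j-1}dt.$$

The fraction equals $(-t)^{j+1}/(X+t)$ plus a polynomial of degree $j$ in $X$. That polynomial has the same average in all three ensembles. Equation (9) thus places $\overline{X^s}$ between $G(s)$ and $R(s)$, in the stated order.

For (b), use $\ln X\le(X^s-1)/s$ and let $s\downarrow0$. This gives $\overline{\ln X}\le G'(0)=\mathrm{Tr}\,[\ln(E-J)]_N$. The bound on $\overline{1/X}$ follows from Eq. (9) as $t\downarrow0$.

(iii) *Sharpness.* The Gauss ensemble is in the class and attains all the bounds that involve it. To approach $R(s)$, border $J$ by one row and column, with off-diagonal entry $\sqrt{\tau\Lambda}$ and diagonal entry $E-\Lambda$, where $\Lambda>0$. Call the result $J_\Lambda$.

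The spectral measure of $J_\Lambda$ has the moments of $w$ through degree $2M-1$, so it defines an admissible ensemble. The Schur complement of the last entry of $E-J_\Lambda$ is $E-J_E\ge0$. All levels of this ensemble are therefore at most $E$.

In the resolvent $(\zeta-J_\Lambda)^{-1}$, eliminating the last index adds $\tau\Lambda/(\zeta-E+\Lambda)$ to the corner of $J$. This tends to $\tau$ as $\Lambda\to\infty$, so the spectral measures converge weakly to the Radau weight. Their integral of $(E-x)^{2M-1}$ is fixed. The integrals of $x^a(E-x)^s$ with $a\le2N-2$ therefore converge too, since $a+s<2M-1$. Hence $\overline{X^s}\to R(s)$. Mixtures give all intermediate values.

(iv) *Several energies.* Fix an ensemble as in (c). Let $\mathcal C$ be the set of functions $\phi$ of the levels that are non-negative almost surely, positive on the Gauss support, and satisfy

$$\overline{\phi F^2}\le\langle\phi F^2\rangle_G\qquad\text{for all }F\in\mathcal S_k.$$

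It contains $1$ and each $Z(E_j)$, and it is closed under positive linear combinations.

Let $\phi,\psi\in\mathcal C$. Whenever $F=F_1+F_2$, the Cauchy–Schwarz inequality gives

$$\frac{\phi\psi}{\phi+\psi}F^2\le\phi F_1^2+\psi F_2^2,$$

where $0/0$ is read as $0$. Choose $F_1\in\mathcal S_k$ equal to $\psi F/(\phi+\psi)$ on the Gauss support, so that equality holds there. Averaging shows that $\phi\psi/(\phi+\psi)\in\mathcal C$. The formula

$$\phi^\theta\psi^{1-\theta}=\frac{\sin\pi\theta}\pi\int_0^\infty\frac{\phi\psi}{\phi+t\psi}\,t^{\theta-1}dt,\qquad0<\theta<1,$$

then shows that $\mathcal C$ is closed under weighted geometric means. Hence $\prod_jZ(E_j)^{s_j}\in\mathcal C$. Taking $F=1$ and using Eq. (7) proves (c). ∎

For the GUE, the large $N$ limits are integrals over the compact symplectic group with its normalized Haar measure:

$$\Phi_k(s)=\int_{USp(2k)}\det(1-zU)^{-s}\,dU,\qquad\Phi_0=1.$$

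**Theorem 4.** *Take the GUE as reference. Fix $k\ge1$, $0<s<n$ and $E=z+1/z$ with $0<z<1$. Write $\overline Z=\pi_N(E)$. As $N\to\infty$,*

$$\frac{G(s)}{\overline Z^{\,s}}\to\Phi_k(s),\qquad\frac{R(s)}{\overline Z^{\,s}}\to(1-z^2)^{1-s}\,\Phi_{k-1}(s-1),\tag{10}$$

*and the maximum in Theorem 3(b) satisfies*

$$\max\overline{\ln Z}-\ln\overline Z\to-\sum_{j=1}^k\frac{z^{2j}}{2j}.\tag{11}$$

The proof is in Appendix B.

One may now let $k\to\infty$. The strong Szegő theorem for the symplectic group [14] states that, for real and geometrically decaying $c_j$,

$$\int_{USp(2k)}\exp\Big(\sum_jc_j\mathrm{Tr}\,U^j\Big)dU\to\exp\Big(\frac12\sum_jjc_j^2-\sum_jc_{2j}\Big).$$

With $c_j=sz^j/j$, both limits in Eq. (10) tend to

$$(1-z^2)^{-s(s-1)/2}.\tag{12}$$

This is the value given by the replica symmetric saddle point of Ref. [2], where $A''_+=1-z^2$.

## IV. Discussion of the method

Each bound comes from an inequality built from squares of polynomials, together with an ensemble that makes it an equality or nearly so. The inequalities could be written for any reference ensemble. Their sharpness uses the factor $\Delta_N^2$.

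The map $F\mapsto F\Delta_N$ identifies $\mathcal S_k$ with the states of $N$ fermions in the first $M$ orbitals. Multiplication by $Z(E)$, projected on this space, is the $N$-th exterior power of $E-J$. These operators commute for different $E$, which is why one ensemble is extremal at all the energies of Theorem 3 at once. In this language, Eq. (9) is a form of Krein's inequality for positive extensions, familiar from the Gauss and Radau bounds of numerical analysis [15]. Step (iv) adapts Ando's argument for operator means [16].

The freedom to give the replicas different energies matters. Suppose only the moments of $Z(E)$ at one energy $E>2$ are used. At large $N$, and after normalization, they are given by Eq. (12) with integer $s$. These are the moments of a log-normal law, and they are shared by laws with other fractional moments [5]. Even all of them together do not fix the continuation. With independent energies, the limiting interval (10) shrinks to a point as $k$ grows.

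These results neither prove nor contradict the continuation used in Ref. [2] inside the band. They do limit what can be inferred from its input at a fixed $n$. By Theorems 1 and 2, the same $\sigma$-model also describes ensembles with a $\delta$-peak of order $\sqrt N$ levels at any chosen bulk energy.

## V. Conclusion and perspectives

For orthogonal polynomial ensembles of the unitary class, we have found the largest atoms that a given number of fermionic replicas allows in the DOS and in the probabilities of prescribed levels. Under the energy and sign conditions of Theorem 3, we have also found the exact uncertainty of the continuation in the replica number.

Three problems remain open. The first is the range of $\overline{|Z(E)|^s}$ inside the band, where $Z$ changes sign and the broken symmetry saddle points of Ref. [2] become important. The second is the minimum of $\overline{\ln Z(E)}$ when the levels are known to stay a fixed distance below $E$. Without such a gap it is $-\infty$. The third is the extension to the orthogonal and symplectic classes, where we know of no replacement for Eq. (4).

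## Appendix A

We prove Theorem 2. Rescale the levels so that $w\propto e^{-x^2/2}dx$, and put $y=E\sqrt N$ and $w_L=(x-y)^{2L}w$. Constants below depend only on $E$.

Let $p_j(x)$ be the orthonormal polynomial of $w_L$ of degree $j-L$, with

$$xp_j=b_{j+1}p_{j+1}+a_jp_j+b_jp_{j-1},\qquad K_j(x)=\sum_{L\le i<j}p_i(x)p_i(y).$$

When no argument is written, $p_j$ and $K_j$ are evaluated at $y$. A tilde marks the same quantities for $L-1$. For $L=0$ one has $a_j=0$ and $b_j^2=j$. By Eqs. (1) and (2), $r_{L+1}/r_L=K_N/K_M$.

(i) *Exact relations.* Relations of this kind are known from the ladder operators of this weight [17]. We derive those we need.

Integrate the derivative of $(x-y)K_j(x)^2w_L(x)$. The term containing $(x-y)K_j'(x)$ vanishes by the reproducing property. What remains is $(2L+1)K_j=\int x(x-y)K_j(x)^2dw_L$. The Christoffel–Darboux formula turns this into

$$(2L+1)K_j=b_j^2(p_j^2+p_{j-1}^2)-y\,b_jp_jp_{j-1}.\tag{A1}$$

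Let $L\ge1$. Expressing $b_j^2$ through Hankel determinants and using Eq. (1) gives

$$b_j^2=\tilde b_j^2\,\tilde K_{j+1}\tilde K_{j-1}/\tilde K_j^2.\tag{A2}$$

Integrating the derivatives of $p_jp_{j-1}w_L$ and $p_j^2w_L$ gives

$$b_j^2=j-L+2Lb_jp_{j-1}v_j,\qquad a_j=2Lp_jv_j,\qquad v_j=\int\frac{p_j(x)}{x-y}\,dw_L.\tag{A3}$$

The polynomial $(x-y)p_j(x)$ is a unit vector in $L^2(w_{L-1})$. It vanishes at $y$ and is orthogonal to the polynomials of lower degree that vanish there. Hence it equals $(\tilde K_j\tilde p_j(x)-\tilde p_j\tilde K_j(x))/(\tilde K_j\tilde K_{j+1})^{1/2}$. Integration against $w_{L-1}$ gives the first relation in

$$v_j=-\frac{\tilde p_j}{(\tilde K_j\tilde K_{j+1})^{1/2}},\qquad K_j\le\frac j{L^2}\tilde K_j.\tag{A4}$$

For the second, note that $K_j$ is the maximum of $c^2/\int P^2dw$ over polynomials $P=c(x-y)^L+O((x-y)^{L+1})$ of degree less than $j$. The derivative $P'$ competes in the same problem for $L-1$, with coefficient $Lc$. The Hermite expansion gives $\int P'^2dw\le j\int P^2dw$.

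At $y=0$, $p_j$ vanishes when $j-L$ is odd. When $j-L$ is even, Eq. (A3) gives $b_j^2=j-L$, and Eq. (A1) gives $K_{j+1}/K_j=(j+L+1)/(j-L)$. This proves Eq. (6).

(ii) *Uniform estimates.* There is $\epsilon>0$ such that, for $N\le j\le2N$ and $0\le L\le\epsilon N$,

$$p_j^2+p_{j-1}^2\le C\frac{2L+1}NK_j,\qquad b_j^2=j+O(L),\qquad a_j=O(L/\sqrt N).\tag{A5}$$

Choose $0<\delta<1$ with $E^2<4(1-\delta)$. By Eq. (A1), the first estimate holds whenever $b_j^2\ge(1-\delta)N$. We show by induction on $L$ that $b_j^2\ge(1-\delta/2)N$. This is true for $L=0$.

Assume it for $L-1$. Equation (A2) and the first estimate give $b_j^2\ge\tilde b_j^2(1-2CL/N)$, which is at least $(1-\delta)N$ if $\epsilon$ is small. The first estimate therefore holds for both $L$ and $L-1$. With Eq. (A4) it yields

$$(|p_j|+|p_{j-1}|)\,|v_j|=O\Big(\frac LN\Big)\Big(\frac{K_j}{\tilde K_j}\Big)^{1/2}=O(N^{-1/2}).$$

Equation (A3) now gives the other two estimates, with constants independent of $L$. For small $\epsilon$ they restore the induction hypothesis.

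(iii) *Asymptotics.* Let $\ell_j(L)$ be the sum of $\ln(K_{j+1}/K_j)$ over the weights $w_0,\dots,w_{L-1}$. Then, by Eqs. (A2) and (A5),

$$\ln r_L=-\sum_{j=N}^{M-1}\ell_j(L),\qquad\ell_j(L)-\ell_{j-1}(L)=\ln\frac{b_j^2}j=O(L/N).\tag{A6}$$

Add Eq. (A1) for $j$ and $j+1$, and use the recurrence relation:

$$(2L+1)(K_j+K_{j+1})=b_j^2(p_{j-1}^2+p_j^2)+b_{j+1}^2(p_j^2+p_{j+1}^2)-y(y-a_j)p_j^2.$$

Sum this over $T$ consecutive values of $j$, starting at $j_0\in[N,M)$. Suppose that $\eta=(T(L+1)+k)/N$ is small. On this range Eq. (A5) gives

$$K_j=K_{j_0}(1+O(\eta)),\qquad b_j^2=N(1+O(\eta)),\qquad ya_j=O(\eta N).$$

Each boundary term is $O((2L+1)K_{j_0})$. Therefore

$$(4-E^2)N\,(K_{j_0+T}-K_{j_0})=2T(2L+1)K_{j_0}\big[1+O(\eta+1/T)\big].$$

This determines $\ln(K_{j_0+T}/K_{j_0})$ with the same relative error. Sum it over the weights $w_0,\dots,w_{L-1}$, and use Eq. (A6) to replace each $\ell_j$ by $\ell_{j_0}+O(TL/N)$. Summing finally over $j_0$, we obtain

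$$\ln r_L=-\frac{2kL^2}{(4-E^2)N}\Big[1+O\Big(\frac1T+\frac TL+\frac{TL+k}N\Big)\Big]\tag{A7}$$

whenever $(TL+k)/N$ is small enough. Letting $N\to\infty$ and then $T\to\infty$ proves Eq. (5).

For the sum $W(E)$, fix $T$ large and then $\epsilon'$ small. For large $N$, the bracket in Eq. (A7) exceeds $1/2$ when $T^2\le L\le\epsilon'N$. Smaller $L$ contribute $O(1)$. Larger $L$ contribute an exponentially small amount, because $r_L$ is non-increasing. Dominated convergence gives

$$W(E)\sqrt{k/N}\to\int_0^\infty e^{-2\xi^2/(4-E^2)}d\xi=\sqrt{\pi(4-E^2)/8}.\qquad∎$$

## Appendix B

We prove Theorem 4.

(i) *A limit for Jacobi matrices.* Fix $l\ge0$. Let $J'$ be Jacobi matrices of size $N+l$ with spectra in $[-2-o(1),2+o(1)]$. Suppose that, at any fixed distance from the lower right corner, the diagonal entries tend to $0$ and the off-diagonal entries to $1$. We claim that

$$\frac{\det[(E-J')^s]_N}{(\det[E-J']_N)^s}\to\Phi_l(s),\tag{B1}$$

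locally uniformly in complex $s$.

Let $d(s)$ be the determinant of the lower right $l\times l$ block of $(E-J')^{-s}$. Jacobi's identity for complementary minors gives $\det[(E-J')^s]_N=\det(E-J')^s\,d(s)$. The ratio in Eq. (B1) is therefore $d(s)/d(1)^s$.

Number the indices from the corner, and approximate $(E-x)^{-s}$ by polynomials near $[-2,2]$. The entries of the block converge to

$$\frac2\pi\int_0^\pi\sin a\theta\,\sin b\theta\,(E-2\cos\theta)^{-s}d\theta,\qquad1\le a,b\le l.$$

Since $E-2\cos\theta=z^{-1}|1-ze^{i\theta}|^2$, Andréief's identity and Weyl's integration formula give $d(s)\to z^{ls}\Phi_l(s)$. Also, $d(1)=\det[E-J']_N/\det(E-J')$ is a product of $l$ corner entries of resolvents of truncations of $J'$. Each tends to $z$, the Stieltjes transform of the semicircle law. This proves Eq. (B1).

(ii) *The Gauss end.* Taking $J'=J$ and $l=k$ gives the first limit in Eq. (10). Differentiation at $s=0$ shows that the left side of Eq. (11) tends to

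$$\Phi_k'(0)=\sum_{j\ge1}\frac{z^j}j\int\mathrm{Tr}\,U^j\,dU.$$

The eigenangles of $U$ have mean density $\frac2\pi\sum_{a\le k}\sin^2a\theta$ on $[0,\pi]$. The integral is therefore $-1$ for even $j\le2k$ and zero otherwise. This proves Eq. (11).

(iii) *The Radau end.* Multiply the Radau weight by $E-x$. The result is a positive measure with $M-1$ atoms. Let $\hat J$ be its Jacobi matrix. Then

$$R(s)=\pi_N(E)\,\det[(E-\hat J)^{s-1}]_N.\tag{B2}$$

The eigenvalues of $\hat J$ are those of $J_E$ other than $E$, so they interlace those of $J$.

Put $u_j=\pi_j(E)/\pi_{j-1}(E)$. The monic orthogonal polynomials of the new measure are $(\pi_{j+1}(x)-u_{j+1}\pi_j(x))/(x-E)$, with squared norms $u_{j+1}\int\pi_j^2dw$ for $j\le M-2$. Hence $\hat J$ has diagonal entries $u_{j+2}-u_{j+1}$ and squared off-diagonal entries $(j/N)\,u_{j+1}/u_j$. By step (i), $u_j\to1/z$ for $j=N+O(1)$. So Eq. (B1) applies to $\hat J$ with $l=k-1$.

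It remains to find the normalization. Equation (B2) at $s=2$ gives $\det[E-\hat J]_N=\overline{Z^2}/\overline Z$. Step (ii) with $k=1$ gives $\overline{Z^2}/\overline Z^{\,2}\to\Phi_1(2)=(1-z^2)^{-1}$. Substitution in Eq. (B2) gives the second limit in Eq. (10). ∎
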